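# Universal Water-Pouring for an Oblivious Relay with Unknown Fronthaul Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends Gaussian signals over an additive Gaussian noise channel to an oblivious relay, which compresses them onto a fronthaul link of rate $C$. The best transmit spectrum depends strongly on $C$. We ask what fraction of the optimal information rate one fixed spectrum can guarantee for all $C$ at once, when the relay adapts to $C$ and the transmitter does not. For the flat channel we find the optimal fraction and the optimal spectrum at every power and bandwidth. The fraction is never below an explicit constant $\alpha^*\approx0.732$, and equals it when the bandwidth is unlimited. On every frequency-selective channel known to the transmitter, an on/off spectrum guarantees more than $0.605$. On the flat channel of unlimited bandwidth, if the gain is also unknown within a ratio $e^L$, the optimal fraction is $(1+o(1))(\log L)/L$, and a truncated $1/f$ spectrum attains it.

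## I. Introduction

An oblivious relay compresses its received signal without knowing the user's codebook [1]. With Gaussian signaling its performance is given by the Gaussian Information Bottleneck (GIB) [2], [3]. Homri, Peleg and Shamai [4] optimized the transmit spectrum and the relay's rate allocation jointly over a frequency-selective channel. Their solution differs sharply from classical water-pouring. It ends in a cliff, and it may leave most of a flat band empty, as observed also in [5].

The width of the occupied band is set by the fronthaul rate $C$. This rate is internal to the serving network and may change with its load. A nomadic user, whose code is hidden from the relay, may well not know it. Classical water-pouring is no remedy, since on a wide flat band it retains a vanishing fraction of the optimal rate when $C$ is small. We therefore ask for the spectrum whose worst ratio to the optimum of [4], over all $C$, is largest.

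The closest work we know of is by Steiner and Shamai [6]. They maximize the average rate of layered coding over a scalar block-fading channel, with a bottleneck capacity of known distribution. A compound bottleneck problem is studied in [7], and the frequency allocation of [4] is extended to two relays in [8]. We have not found a treatment of spectrum design for an unknown fronthaul rate. Our criterion is the competitive ratio, applied to channel coding in [9]. The idea of spending just enough to hold a fixed ratio in every case comes from online trading [10].

*Our Contribution:* We express the received power as a positive linear functional of the Legendre transform of the rate-versus-fronthaul curve. This identity gives a converse, and we construct spectra that meet it on every flat channel. We then prove a guarantee for arbitrary channels. Finally, on the wideband flat channel, we show that not knowing the gain or not knowing $C$ costs a constant factor, whereas not knowing both costs an unbounded one. All results assume Gaussian signaling.

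Section II gives the model and Section III the preliminaries. Section IV treats an unknown fronthaul rate, and Section V adds an unknown gain. The main proofs are in Section VI, and Section VII concludes. A technical lemma is proved in the Appendix.

*Notation:* Logarithms are natural, $x_+=\max(x,0)$, and $|A|$ is the Lebesgue measure of $A$. We write $\theta(s)=s/(1+s)$, with inverse $\nu(\lambda)=\lambda/(1-\lambda)$.

## II. System Model

The input is a stationary Gaussian process with one-sided spectrum $S(f)$ on $[0,W]$ and power $\int S\,df\le P$. The channel has power gain $g(f)=|H(f)|^2$ and white noise of unit one-sided density. Either $W<\infty$ and $g$ is bounded and not almost everywhere zero, or $W=\infty$ and $g\equiv1$. We call the latter the *wideband channel*. The received SNR is $s(f)=g(f)S(f)$.

The relay knows $s(\cdot)$ and $C$. By [4], the information rate in nats/sec is
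$$R(S,C)=\sup_{c\ge0,\ \int c\,df\le C}\int_0^W G(s(f),c(f))\,df,\qquad G(s,c)=\log\frac{1+s}{1+se^{-c}}.$$
A transmitter that knows $C$ obtains $R^*(C)=\sup_S R(S,C)$, where the supremum is over spectra of power at most $P$.

**Definition 1.** A spectrum $S$ is *$\alpha$-competitive* if $R(S,C)\ge\alpha R^*(C)$ for all $C>0$. The *optimal ratio* is the supremum of the $\alpha$ for which such a spectrum of power at most $P$ exists.

As in [9], we have rateless transmission in mind, so that the throughput follows the information rate. Our statements concern the information rate itself.

## III. Preliminaries

### A. Rate allocation at the relay

For $\lambda\in(0,1)$, the function $G(s,c)-\lambda c$ is maximized at $c=(\log(s/\nu(\lambda)))_+$. This is the reverse water-filling of [3]. The maximum is
$$d(\lambda,s)=\int_0^s(\theta(x)-\lambda)_+\frac{dx}{x}.\tag{1}$$
For $s\ge\nu(\lambda)$ it equals $\log(1+s)-\lambda\log s+\lambda\log\lambda+(1-\lambda)\log(1-\lambda)$. Formula (1) also covers $\lambda=0$ and $\lambda\ge1$.

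Define the *bandwidth function* $B(s)=|\{f:s(f)>s\}|$. Then
$$F_S(\lambda):=\sup_C\,[R(S,C)-\lambda C]=\int d(\lambda,s(f))\,df=\int_0^\infty B(s)\,(\theta(s)-\lambda)_+\frac{ds}{s}.\tag{2}$$
Since $ds/s=d\theta/(\theta(1-\theta))$, we recover $B$ almost everywhere from
$$B(\nu(\lambda))=\lambda(1-\lambda)F_S''(\lambda).\tag{3}$$
Put $F^*(v)=\sup_SF_S(v)$ and $T_\alpha(\lambda)=\alpha F^*(\lambda/\alpha)$.

**Lemma 1.** $S$ is $\alpha$-competitive if and only if $F_S\ge T_\alpha$ on $[0,1]$.

*Proof.* We have $T_\alpha(\lambda)=\sup_C[\alpha R^*(C)-\lambda C]$, which gives necessity. The function $R(S,\cdot)$ is concave, nondecreasing and at most $C$. Hence $R(S,C)=\inf_{0\le\lambda\le1}[F_S(\lambda)+\lambda C]$, which gives sufficiency. ∎

### B. The flat channel with known fronthaul rate

Define $\Phi(v)=\sup_{s>0}d(v,s)/s$, so that $\Phi(0)=1$.

**Lemma 2.** For $0<v<1$ the supremum is attained at a unique point $s_v$, the root of $d(v,s)=\theta(s)-v$ in $s>\nu(v)$. Put $c_v=\log(s_v/\nu(v))$.

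(a) $s_v$ increases from $0$ to $\infty$, and $d(v,\cdot)$ is concave on $[s_v,\infty)$.

(b) $\Phi(0+)=1$ and $\Phi(1-)=\Phi'(1-)=0$. Moreover $\Phi'(v)=-c_v/s_v$ and
$$v\Phi''(v)=\frac{1+\tau_v}{(1-v)s_v},\qquad \tau_v=\frac{v(1-v)(c_v-1)^2}{\theta(s_v)^2-v}>0.$$

(c) $v\Phi''(v)$ is nonincreasing. Its limit at $1$ is $c_1e^{-c_1}\approx0.324$, where $c_1>0$ solves $c_1=2(1-e^{-c_1})$.

The proof is in the Appendix. Part (a) is close to the concavity analysis of [4]. Part (c) is what will make our converse attainable.

Let $g\equiv1$ and $\rho=P/W$, with $\rho=0$ for the wideband channel. The concave envelope of $d(v,\cdot)$ is $\Phi(v)s$ up to $s_v$ and $d(v,s)$ beyond. Jensen's inequality, which a rectangular spectrum meets with equality, gives
$$F^*(v)=\begin{cases}W\,d(v,\rho),& s_v<\rho,\\ P\,\Phi(v),& s_v\ge\rho.\end{cases}\tag{4}$$
Both branches have slope $-Wc_v$ where they meet, so $F^*$ is continuously differentiable on $(0,\infty)$.

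## IV. Water-Pouring with an Unknown Fronthaul Rate

### A. A conservation law

**Proposition 1.** Every spectrum satisfies
$$\int s(f)\,df=F_S(0)+\int_0^1\frac{2F_S(\lambda)}{(1-\lambda)^3}\,d\lambda.\tag{5}$$

*Proof.* Taylor's formula for $\nu$ gives $s=\theta(s)+\int_0^1 2(\theta(s)-\lambda)_+(1-\lambda)^{-3}d\lambda$. Multiply by $B(s)/s$, integrate, and use (2). ∎

The term $F_S(0)$ is the rate with unlimited fronthaul. Thus performance at finite $C$ is paid for, out of the received power, by performance at $C=\infty$.

### B. The optimal spectrum on a flat channel

Let $g\equiv1$ and $0<\alpha<1$. By (3), the bandwidth function that would make $F_S=T_\alpha$ is
$$E_\alpha(s)=\begin{cases}W\,\dfrac{1-\alpha v}{1-v},& v<1,\ s_v<\rho,\\[2mm] P\,(1-\alpha v)\,v\Phi''(v),& v<1,\ s_v\ge\rho,\\[1mm] 0,&v\ge1,\end{cases}\qquad v=\frac{\theta(s)}{\alpha}.\tag{6}$$
When $W$ is finite, $E_\alpha$ exceeds $W$ at low SNR. We repair this with a floor. Let $\sigma=0$ if $W=\infty$, and otherwise let $\sigma$ be the unique positive root of
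$$\int_0^\sigma\frac{W-E_\alpha(s)}{1+s}\,ds=0.\tag{7}$$
Set $B_\alpha(s)=W$ for $s<\sigma$ and $B_\alpha(s)=E_\alpha(s)$ for $s\ge\sigma$. Let $\Pi(\alpha)=\int_0^\infty B_\alpha\,ds$.

**Proposition 2.** Consider the flat channel, with $0<W\le\infty$.

(a) The equation $\Pi(\alpha)=P$ has a unique root $\alpha(\rho)\in(0,1)$, and this root is the optimal ratio. A spectrum of power at most $P$ attains it if and only if its bandwidth function is $B_{\alpha(\rho)}$ almost everywhere.

(b) On the wideband channel the optimal ratio is the root $\alpha^*$ of
$$\alpha+2\alpha^2\int_0^1\frac{\Phi(v)}{(1-\alpha v)^3}\,dv=1.\tag{8}$$
The optimal spectrum has $R(S,C)=\alpha^*R^*(C)$ for every $C$.

(c) For every $\rho>0$ we have $\alpha(\rho)\ge\alpha^*$, and $\alpha(\rho)\to\alpha^*$ as $\rho\to0$.

The proof is in Section VI-A. Randomizing or time-sharing among spectra gives no improvement. Indeed, $R$ is concave in $B$, and averaging bandwidth functions preserves both constraints.

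### C. Arbitrary frequency-selective channels

Let $s_0\approx1.537$ solve $\theta(s)=\log(1+s)/s$, and put $\alpha_1=\theta(s_0)\approx0.6058$. Choose a level $q$ and a set $A$ such that
$$q|A|=P,\qquad qg\ge s_0\ \text{ on }A,\qquad qg\le s_0\ \text{ off }A.$$
Such a pair exists. For finite $W$, the function $q\,|\{g>s_0/q\}|$ increases from $0$ to $\infty$, and a jump is filled by taking part of a level set of $g$. For the wideband channel take $q=s_0$.

**Proposition 3.** On every channel of Section II, the on/off spectrum $S=q\mathbf 1_A$ is $\alpha_1$-competitive. On the wideband channel no on/off spectrum has a larger ratio.

The proof is in Section VI-B. The rule is to transmit at constant density wherever the resulting SNR is at least about $1.9$ dB. Constant-power spectra are known to be nearly optimal without a relay [11]. Here one threshold serves all channels and all fronthaul rates.

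### D. Numerical analysis

Numerical integration of (8) gives $\alpha^*\approx0.732$. Table I lists points of the optimal wideband spectrum, which is $S=\nu(\alpha^*v)$ at $f=P(1-\alpha^*v)v\Phi''(v)$.

**Table I.** The optimal spectrum on the wideband channel (rounded).

| $v$ | 1 | 0.81 | 0.49 | 0.25 | 0.09 | 0.01 |
|---|---|---|---|---|---|---|
| $\Phi(v)$ | 0 | 0.0066 | 0.0625 | 0.185 | 0.392 | 0.728 |
| $f/P$ | 0.087 | 0.156 | 0.36 | 0.75 | 1.73 | 7.1 |
| $S(f)$ | 2.74 | 1.46 | 0.56 | 0.22 | 0.071 | 0.0074 |

We note the following.

- The spectrum is constant up to $f\approx0.087P$ and then decays continuously over an infinite band. The cliff of [4] has disappeared.
- On this channel the spectrum of [4] for any nominal $C$ is rectangular. Its ratio is therefore at most $\alpha_1$.
- On a flat band, classical water-pouring has $F_S(\lambda)=0$ for $\lambda\ge\theta(\rho)$. Its ratio is at most $\rho/(1+\rho)$, which vanishes as the band widens.

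## V. Unknown Channel Gain

The case of partial channel knowledge is raised in the conclusions of [4]. Consider the wideband channel with a constant gain $\gamma$ that is known only at the receiving side. The benchmark $R^*_\gamma(C)$ is the rate of a transmitter that knows both $\gamma$ and $C$.

**Proposition 4.** (a) If $C$ is known, the rectangular spectrum of width $C/2$ and power $P$ achieves at least $0.429\,R_\gamma^*(C)$ for every $\gamma>0$.

(b) Let $a_L$ be the optimal ratio that one spectrum can guarantee for all $C>0$ and all $\gamma\in[1,e^L]$. Then $a_L=(1+o(1))(\log L)/L$ as $L\to\infty$. A spectrum proportional to $1/f$ on $[P/L^2,Pe^L]$ attains this asymptotically.

The proof is in Section VI-C.

## VI. Further Derivations and Proofs

### A. Proof of Proposition 2

Keep the benchmark $T_\alpha$ fixed, with power $P$. We first show that $\Pi(\alpha)$ is the least power of any $\alpha$-competitive spectrum.

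*The candidate is a spectrum.* We have $T_\alpha(\alpha)=T_\alpha'(\alpha)=0$. Integrating $T_\alpha''$ twice shows that (2) holds with $T_\alpha$ in place of $F_S$ and $E_\alpha$ in place of $B$.

If $W=\infty$, then $E_\alpha$ is nonincreasing by Lemma 2(c). It is thus a bandwidth function, and its transform is exactly $T_\alpha$.

Let $W<\infty$. The first branch of (6) exceeds $W$. By Lemma 2(b), the second branch starts at $W(1-\alpha v)(1+\tau_v)/(1-v)>W$, and by Lemma 2(c) it decreases strictly. So there is an $x>0$ such that $E_\alpha>W$ on $(0,x)$, while on $(x,\infty)$ the function $E_\alpha$ is nonincreasing and below $W$. Hence (7) has a unique positive root $\sigma>x$, and $B_\alpha$ is nonincreasing and at most $W$.

*The candidate is competitive.* For finite $W$, its transform exceeds $T_\alpha$ by
$$\Delta(\lambda)=\int_0^\sigma(W-E_\alpha(s))\,(\theta(s)-\lambda)_+\frac{ds}{s}.$$
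This function vanishes for $\lambda\ge\theta(\sigma)$ and is convex on $[\theta(x),1]$, so it is nonnegative there. It is concave on $[0,\theta(x)]$, and $\Delta(0)=0$ by (7). Hence $\Delta\ge0$ everywhere, and Lemma 1 applies.

*Converse.* Consider the positive measure
$$\pi=(1+\sigma)\delta_0+\sigma(1+\sigma)\delta_{\theta(\sigma)}+\frac{2\,d\lambda}{(1-\lambda)^3}\Big|_{(\theta(\sigma),1)}.$$
As a function of $\theta$, the integral $\int(\theta-\lambda)_+d\pi$ equals $(1+\sigma)\theta$ up to $\theta(\sigma)$. At that point its value and right derivative agree with those of $\nu(\theta)$, and beyond it the second derivatives agree. Therefore
$$\frac1s\int(\theta(s)-\lambda)_+\,d\pi(\lambda)=1+\frac{(\sigma-s)_+}{1+s}.$$
For any $\alpha$-competitive $S$, equation (2) and Lemma 1 now give
$$\int S\,df=\int F_S\,d\pi-\int_0^\sigma B(s)\frac{\sigma-s}{1+s}\,ds\ \ge\ \int T_\alpha\,d\pi-W\!\int_0^\sigma\frac{\sigma-s}{1+s}\,ds.$$
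The last term is absent when $W=\infty$.

The candidate gives equality, because $\Delta$ vanishes on the support of $\pi$ and $B_\alpha=W$ below $\sigma$. Conversely, equality forces $B=W$ below $\sigma$ and $F_S=T_\alpha$ on $[\theta(\sigma),1)$. By (3), it forces $B=B_\alpha$.

*Part (a).* The root $\sigma$ is a strict sign change of a jointly continuous function. So $\sigma$ and $\Pi$ are continuous in $\alpha$.

For $\alpha'<\alpha$ we have $(\alpha'/\alpha)T_\alpha\ge T_{\alpha'}$. Scaling the bandwidth function then shows that $\Pi(\alpha')\le(\alpha'/\alpha)\Pi(\alpha)$. Thus $\Pi$ is strictly increasing and $\Pi(0+)=0$.

By Lemma 2(b),(c), $F^*(v)$ is at least a positive multiple of $(1-v)^2$ near $v=1$. Applying (5) with $F_S\ge T_\alpha$ gives $\Pi(1-)=\infty$. This proves (a).

*Part (b).* Substitute $F_S=T_\alpha$ and $F^*=P\Phi$ in (5). This shows that $\Pi(\alpha)/P$ is the left side of (8).

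The rate $R$ is an infimum of linear functions of $(B,C)$, and the feasible $B$ form a convex set. Hence $R^*$ is concave. The concave functions $R(S,\cdot)$ and $\alpha^*R^*$ have the same transform, so they are equal.

*Part (c).* Take $\alpha=\alpha^*$ and $W<\infty$. Let $S_\infty$ be the decreasing optimal wideband spectrum and $E_\infty$ its bandwidth function. Like $E_\alpha$, the function $E_\infty$ exceeds $W$ below $x$, and the two coincide above $x$.

Let $\sigma'>x$ solve $\int_0^{\sigma'}(W-E_\infty)\,ds=0$. The spectrum $S=\max(S_\infty,\sigma')$ on $[0,W]$ then has power $P$, so $\sigma'\le\rho$. It agrees with $S_\infty$ on the band where $S_\infty>\sigma'$, and carries the remaining power $P'$ at level $\sigma'$.

This remaining power contributes at most $P'$ to $F_{S_\infty}(0)=\alpha^*P$. Its contribution to $F_S(0)$ is
$$P'\,\frac{\log(1+\sigma')}{\sigma'}\ \ge\ P'\,\frac{\log(1+\rho)}{\rho}.$$
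Consequently $F_S(0)\ge\alpha^*P\log(1+\rho)/\rho=T_\alpha(0)$.

This says that the integral in (7) is nonnegative at $\sigma'$, so $\sigma\le\sigma'$. Lowering the floor from $\sigma'$ to $\sigma$ does not increase the power. Hence $\Pi(\alpha^*)\le P$, that is, $\alpha(\rho)\ge\alpha^*$.

Finally, $F^*/P$ increases to $\Phi$ as $\rho\to0$. By (5), (8) and monotone convergence, any fixed $\alpha>\alpha^*$ needs power above $P$ once $\rho$ is small. ∎

### B. Proof of Proposition 3

Write $\alpha=\alpha_1$. Fix $v\in(0,1)$, and put $w=1-v$ and $\kappa=v^{v/w}\le1$. We need two scalar inequalities:
$$d(v,s)\le w\log(1+\kappa ws)\quad(s\ge0),\tag{9}$$
$$d(\alpha v,s_0)\ge\alpha s_0\kappa w^2.\tag{10}$$

For (9) we may assume $s\ge\nu(v)$, where $d(v,s)=w\log[\kappa ws(1+1/s)^{1/w}]$. By convexity of $z\mapsto(1+z)^{1/w}$, the quantity $\kappa ws[(1+1/s)^{1/w}-1]$ decreases in $s$. At $s=\nu(v)$ it equals $1-\kappa v\le1$. This proves (9).

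For (10), substitute $\theta(x)=\alpha z$ in (1):
$$\frac{d(\alpha v,s_0)}{\alpha}=\int_v^1\frac{z-v}{z}\,dz+\alpha\int_v^1\frac{z-v}{1-\alpha z}\,dz.$$
The first term is $w(1-y)$, where $y=-v\log v/w$ and $\kappa=e^{-y}$. The logarithmic mean dominates the geometric mean, so $y\le\sqrt v$. Then $(1-y)e^y\ge1-y^2\ge w$, and the first term is at least $\kappa w^2$.

In the second term put $z=v+wr\ge r$. It is at least
$$\alpha w^2\int_0^1\frac{r\,dr}{1-\alpha r}=w^2\Big(\frac{\log(1+s_0)}{\alpha}-1\Big)=w^2(s_0-1)\ge\kappa w^2(s_0-1).$$
Adding the two terms proves (10).

Now let $S'$ be any spectrum of power at most $P$. Put $\eta=\kappa w^2s_0/q$. At a frequency with $g>0$, put $t=s_0/(qg)$ and $X=\kappa wgS'$. By (9),
$$d(v,gS')-\eta S'\le w\,[\log(1+X)-tX]\le w\,(\log(1/t))_+ .$$
The right side vanishes off $A$, and where $g=0$ the left side is at most $0$. Since $\eta P=\kappa w^2s_0|A|$, integration gives
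$$F^*(v)\le\int_A\Big[s_0\kappa w^2+w\log\frac{qg}{s_0}\Big]df.$$
On the other hand, $\theta(x)-\alpha v\ge\alpha w$ for $x\ge s_0$. By (1) and (10),
$$F_S(\alpha v)\ge\int_A\Big[\alpha s_0\kappa w^2+\alpha w\log\frac{qg}{s_0}\Big]df\ge\alpha F^*(v).$$
The same bound with $F_{S'}$ in place of $F^*$ extends to $v=0$ by continuity. Lemma 1 gives the first claim.

On the wideband channel, suppose an on/off spectrum of level $s$ is $\alpha$-competitive. Lemma 1 at $\lambda=0$ gives $\alpha\le\log(1+s)/s$. Since $T_\alpha>0$ on $[0,\alpha)$, it also gives $\alpha\le\theta(s)$. The first bound decreases in $s$ and the second increases, so $\alpha\le\alpha_1$. ∎

### C. Proof of Proposition 4

Since $G(s,c)\le\min(s,c)$, we have $R^*_\gamma(C)\le\min(\gamma P,C)$.

*Part (a).* The rate is $\frac C2G(2\gamma P/C,2)$. It is concave and increasing in $\gamma$, and zero at $\gamma=0$. At $\gamma P=C$ it equals $\frac C2G(2,2)>0.429\,C$. Hence it is at least $0.429\min(\gamma P,C)$.

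*Part (b), converse.* If $S$ guarantees the ratio $\alpha$, Lemma 1 and (4) give
$$\int d(\alpha v,\gamma S(f))\,df\ge\alpha\gamma P\Phi(v),\qquad 1\le\gamma\le e^L.$$
Integrate this against $d\gamma/\gamma^2$. By (1) and $ds/s^2=d\theta/\theta^2$,
$$\int_0^\infty d(\lambda,\gamma S)\frac{d\gamma}{\gamma^2}=S\int_\lambda^1\frac{\theta-\lambda}{\theta^2}\,d\theta\le S\log\frac1\lambda .$$
Thus $\alpha L\Phi(v)\le\log(1/(\alpha v))$. So either $\alpha<1/L$, or
$$\alpha\le\frac{\log L+\log(1/v)}{L\,\Phi(v)}.$$
Let $L\to\infty$ and then $v\to0$.

*Part (b), achievability.* Let $L\ge1$ and $M=L+2\log L$. The spectrum $S(f)=P/(Mf)$ on $[P/L^2,Pe^L]$ has power $P$. At $C=\gamma P$, let the relay use $c(f)=(\log(\gamma P/f))_+$, whose integral is $C$. With $x=f/(\gamma P)$ and $G\le c$ on the omitted band,
$$\frac{R}{\gamma P}\ge\int_0^1\log\frac{1+1/(Mx)}{1+1/M}\,dx-\int_0^{1/L^2}\log\frac1x\,dx=\frac{\log(1+M)}{M}-\frac{1+2\log L}{L^2}.$$
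The right side is $(1+o(1))(\log L)/L$. The rate is concave and nondecreasing in $C$, so the same multiple of $\min(\gamma P,C)$ is achieved for every $C$. ∎

## VII. Conclusions and Future Directions

With Gaussian signaling on a flat channel, a transmitter that knows nothing about the fronthaul can keep about 73% of the informed rate. In the wideband limit it cannot keep more. The spectrum that achieves this limit has a flat top and a long tail, unlike the rectangle that is optimal for any one fronthaul rate.

We have not determined the worst case over all frequency-selective channels. Propositions 2 and 3 place it between $\alpha_1\approx0.606$ and $\alpha^*\approx0.732$, and it is open whether the wideband flat channel is the worst. Non-Gaussian inputs and several relays are further natural extensions.

## Appendix: Proof of Lemma 2

*The maximizer.* Write $s=\nu(v)e^c$, $b_t=1/(e^t-1)$ and $b=b_c$. Then $\theta(\nu(v)e^t)-v=v(1-v)/(v+b_t)$. By (1),
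$$\Psi(v,c):=\frac{d(v,s)}{\theta(s)-v}=\int_0^c r(t)\,dt,\qquad r(t)=\frac{v+b}{v+b_t}.$$
The function $r$ increases from $0$ to $1$. Its logarithmic derivative $b_t(1+b_t)/(v+b_t)$ decreases to $p:=b(1+b)/(v+b)$. Hence $r(t)\le e^{-p(c-t)}$ and $\Psi<1/p$.

It follows that $\partial_c\Psi=1-p\Psi>0$, and $\Psi$ increases from $0$ to $\infty$. The derivative of $d/s$ in $s$ has the sign of $1-\Psi$. So the maximizer is unique and smooth in $v$. From now on $c=c_v$, $s=s_v$ and $\Psi=1$.

Then $p<1$, which is equivalent to $k:=v-b^2>0$, because $1-p=k/(v+b)$. Also
$$\theta(s)^2-v=\frac{v(1-v)k}{(v+b)^2}>0.$$
Since $\partial_s^2d=(v-\theta^2)/s^2$, the function $d(v,\cdot)$ is concave beyond $s_v$.

*Derivatives.* Put $m=\int_0^c r(1-r)\,dt$. Then $\partial_v\Psi=m/(v+b)$, so $c'=-m/k<0$.

Changing variables, $m=\int_0^1(1-r)\,j\,dr$, where $j=r/r'$ increases with $r$ and $\int_0^1j\,dr=1$. Chebyshev's integral inequality gives $m\le\frac12$.

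Since $\Psi$ increases in $v$, we have $1\le\Psi(1,c)$. This means $c\ge2(1-e^{-c})$, so $c>3/2$ and $b<0.29$.

Let $\omega=v(1-v)s'/s$. Differentiate $s=\nu(v)e^c$, and also $d=\theta-v$, using $\partial_vd=-c$. This gives two expressions:
$$\omega=1-\frac{v(1-v)m}{k}=\frac{(c-1)(v+b)^2}{k}\in(0,1).\tag{11}$$
Thus $s_v$ increases. The envelope formula gives $\Phi'=-c/s$. Differentiating once more,
$$v\Phi''=\frac{1+\tau}{ve^c},\qquad \tau=(c-1)\omega=\frac{(c-1)^2(v+b)^2}{k}=\frac{\omega^2k}{(v+b)^2}.\tag{12}$$
As $ve^c=(1-v)s$, this is the formula in (b).

As $v\to1$, we have $c\to c_1$, $\omega\to1$ and $s\to\infty$. This gives the stated limits at $1$. As $v\to0$, the bounds $d(v,x)/x\le\Phi(v)\le\log(1+s_v)/s_v$, valid for every $x>0$, give $\Phi\to1$ and $s_v\to0$.

*Monotonicity.* Put $\beta=b^2/v$ and $y=1+v/b$, so that $k=v(1-\beta)$. Using $b'=b(1+b)m/k$ in (12),
$$\frac{k\tau'}{\tau}=1-\frac{2m}{c-1}-2(1-m)p+\frac{2mb^2(1+b)}{k},\qquad k\,(\log(ve^c))'=1-\beta-m.$$
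Therefore $(v\Phi'')'\le0$ is equivalent to
$$\tau\Big[\beta+m-2(1-m)p-\frac{2m}{c-1}+\frac{2mb^2(1+b)}{k}\Big]\le1-\beta-m.\tag{13}$$
By (12), $\tau\beta=\omega^2(1-\beta)/y^2$ and $\tau b^2(1+b)/k=\omega^2p/y\le\omega p$. Since $m\le\frac12$, the left side of (13) is at most
$$\frac{\omega^2(1-\beta)}{y^2}+m\omega\,\big[\,2p-2+(c-1)(1-2p)\,\big].\tag{14}$$

The bracket in (14) is nonpositive. This is clear if $p\ge\frac12$. If $p<\frac12$, then $v>b$, and
$$1>\Psi(b,c)=\frac{2(\log2-bc)}{1-b}\ge2(\log2-bc).$$
So $c/(e^c-1)>0.19$, which forces $c<3$. The bracket is then at most $-2p$.

It remains to prove $\omega^2(1-\beta)/y^2\le1-\beta-m$. With $\mu=m/(1-\beta)$, this reads $\omega\le y\sqrt{1-\mu}$.

The bound $r(t)\le(v+b)/b_t$ gives $1\le(v+b)(1/b-c)$, and hence $\beta\le1/c-1/(e^c-1)$. The last expression is the mean of the density proportional to $e^{-cx}$ on $[0,1]$, so it decreases in $c$. As $c>3/2$, we get $\beta<0.38$ and $\mu<0.81$. In particular $\sqrt{1-\mu}>b$. By (11),
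$$\omega=1-\mu+v\mu\le\sqrt{1-\mu}+\frac vb\sqrt{1-\mu}=y\sqrt{1-\mu}.$$
This proves (13). ∎

## References

[1] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[2] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[3] A. Winkelbauer, S. Farthofer, and G. Matz, "The rate-information trade-off for Gaussian vector channels," *Proc. IEEE ISIT*, 2014.

[4] A. Homri, M. Peleg, and S. Shamai, "Oblivious fronthaul-constrained relay for a Gaussian channel," *IEEE Trans. Commun.*, vol. 66, no. 11, 2018; arXiv:1510.08202.

[5] S. Ray, M. Médard, and L. Zheng, "Fiber aided wireless network architecture," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 6, 2011.

[6] A. Steiner and S. Shamai, "Broadcast approach for the information bottleneck channel," arXiv:2004.14464.

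[7] M. Dikshtein, N. Weinberger, and S. Shamai, "The compound information bottleneck outlook," arXiv:2205.04567.

[8] A. Katz, M. Peleg, and S. Shamai, "The filtered Gaussian primitive diamond channel," arXiv:2101.09564.

[9] M. Langberg and O. Sabag, "Competitive channel-capacity," *Proc. IEEE ISIT*, 2023.

[10] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[11] W. Yu and J. M. Cioffi, "Constant-power waterfilling: performance bound and low-complexity implementation," *IEEE Trans. Commun.*, vol. 54, no. 1, 2006.
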